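\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Std}{\mathrm{StdLoss}}
\newcommand{\Adv}{\mathrm{AdvLoss}}
\newcommand{\Noisy}{\mathrm{NoisyLoss}}

\title{For Two Gaussians, Simplicity Costs a Factor $\Theta(\sqrt{\log d})$\\ in Adversarial Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

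\maketitle

\begin{abstract}
Nakkiran proposed that robust classification may need far more complex classifiers than standard classification. His example against general classifiers builds a hard function into the data. We determine how strong the effect can be when each class is a single, known Gaussian in $\R^d$.

Assuming that sparse noisy parities are pseudorandom, we give a task of the form ``white noise, or white noise plus a low-rank Gaussian signal'' for which:
\begin{enumerate}
\item Averaging the coordinates classifies almost perfectly, even under random noise.
\item No polynomial-size classifier beats chance against $\ell_\infty$ perturbations of size $\eps$.
\item A more complex classifier is almost perfect against perturbations of size $\Omega(\eps\sqrt{\log d})$.
\end{enumerate}
The factor $\sqrt{\log d}$ is optimal: on any two Gaussians, quadratic classifiers lose no more than this. For $\ell_p$ perturbations with $p$ a large constant, the optimal factor is $\Theta(\sqrt p)$. We also give two Gaussians on which accuracy and robustness are compatible, yet trade off among polynomial-size classifiers, and we compute this tradeoff exactly.
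\end{abstract}

\section{Introduction}
Accurate classifiers often tolerate random noise and still fail under small adversarial perturbations \cite{szegedy}. Nakkiran \cite{nakkiran} studied one explanation, his Hypothesis (C): robust classifiers exist, but they are much more complex than the classifiers we use. He gave two examples. The first has a natural distribution, but rules out only linear classifiers, and rounding the input restores robustness. The second rules out all efficient classifiers, but its label is an average-case hard function of the data, and he notes that such a distribution is unrealistic. Later examples encode cryptographic objects in the data \cite{dnv}.

These examples suggest that simple distributions might always have simple classifiers with nearly the best robustness. The basic test case is a pair of Gaussians. Their densities are explicit, their parameters are easy to learn, and their Bayes classifier is quadratic. We ask:

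\begin{center}
\emph{Q1. When both classes are Gaussian, how much robustness must an efficient classifier give up?}

\medskip

\emph{Q2. Can efficiency alone force a tradeoff between robustness and accuracy on such data?}
\end{center}

We measure robustness by the largest perturbation radius at which the adversarial loss is small. The quantity in Q1 is then the ratio between the radius achieved by arbitrary classifiers and the radius achieved by polynomial-size ones. Hardness near the optimal radius would not settle Q1, since it would leave open that a simple classifier always achieves, say, half of that radius.

\medskip
{\bf Contributions.}
We answer both questions under the sparse learning-parity-with-noise assumption (sparse LPN, Assumption~\ref{ass}). Our main result, Theorem~\ref{thm:main}, is that the ratio in Q1 can be $\Omega(\sqrt{\log d})$ for $\ell_\infty$ perturbations and $\Omega(\sqrt p)$ for $\ell_p$ perturbations. A short duality argument, Theorem~\ref{thm:upper}, shows that quadratic classifiers match both bounds. Hence, up to constants,
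\begin{center}
\emph{polynomial-size classifiers have no better worst-case guarantee on Gaussians than quadratic ones.}
\end{center}
The same task has a ratio of $\Omega(\sqrt{\log d/\log\log d})$ for $\ell_1$ perturbations (Theorem~\ref{thm:l1}). We do not prove a matching upper bound for $\ell_1$.

For Q2, we add one Gaussian coordinate to the task. One classifier still has vanishing standard and adversarial loss, but
\begin{center}
\emph{the losses of polynomial-size classifiers obey an explicit and tight tradeoff curve}
\end{center}
(Theorem~\ref{thm:tradeoff}). For example, with suitable parameters an efficient classifier can have adversarial loss $1\%$, while every efficient classifier with vanishing standard loss has adversarial loss at least $50\%-o(1)$.

\begin{remark}
The lower bounds are about the existence of small classifiers. The classifier may depend arbitrarily on the true means and covariances, so more data or more training time cannot help. Some assumption is needed for our task, because its robust classifier has polynomial size if $\mathsf{NP}\subseteq\mathsf{P/poly}$.
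\end{remark}

\subsection{Related Work}
The closest works are Nakkiran \cite{nakkiran} and Degwekar, Nakkiran and Vaikuntanathan \cite{dnv}. The latter give efficiently samplable tasks with no efficient robust classifier, under assumptions such as LPN with preprocessing. Their classes are supported on error-correcting codes, so the hard structure is present in the clean data. In our task the clean data is Gaussian, and the hard structure is created by the perturbation. Bubeck et al.\ \cite{blpr} and Bruna et al.\ \cite{clwe} study tasks where a small robust classifier exists but is hard to learn. The tradeoff of Tsipras et al.\ \cite{tsipras} is a property of the distribution, and the tradeoff proved in \cite{nakkiran} is for linear classifiers with $0/1$ weights.

For two Gaussians with a common covariance, a linear classifier is optimally robust in every norm \cite{bhagoji}; see also \cite{dan,dobriban}. The ratio in Q1 is then $1$. Pydi and Jog \cite{pydi} solve the case of unequal variances in one dimension. Fawzi et al.\ \cite{fawzi} bound the robustness of quadratic classifiers, and Emmanouilidis et al.\ \cite{gmm} give sufficient conditions for $\ell_2$ robustness on Gaussian mixtures. We know of no earlier example, in any norm, where this ratio is shown to be unbounded for two Gaussians.

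Several of our tools are borrowed. Matching the linear part of a function by a Riesz product is classical; see \cite{blei}. Hiding a signal by cancelling its low-degree part underlies the lower bounds in \cite{dks,damian}, and d'Orsi et al.\ \cite{dorsi} use bounded perturbations to this end in sparse PCA, where the signal direction is unknown. Converting a discrete planted problem into a Gaussian one is a standard step in average-case reductions \cite{bbh}. Theorem~\ref{thm:upper} combines testing by convex separation \cite{jn} with Gaussian rounding \cite{nrt}. We include it to show that the lower bound, which is our contribution, is tight.

\subsection{Overview of the Constructions}
{\bf Construction 1.}
Fix $N=n^3$ random blocks $I_1,\dots,I_N$, each listing $L=\Theta(\log n)$ indices from $[n]$. The input has one coordinate for each block $b$ and each sign pattern $a\in\{\pm1\}^L$. Class $0$ is white noise. Class $1$ adds a small constant and the signal
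$$
\langle a,u_b\rangle,\qquad\text{where } u_b=g_{I_b}/\sqrt L \text{ and } g\sim\cN(0,\mathrm{Id}_n).
$$
The three properties arise as follows.
\begin{enumerate}
\item The average of the coordinates detects the constant.
\item As a function of $a$, the signal is linear. There is a function bounded by $O(1)$ that has the same linear part and no other terms of low degree. The adversary subtracts it. What remains is a combination of long parities of the signs of $g$, buried in noise. We show that efficient classifiers cannot tell this from a clean sample of class $0$.
\item In each block, the signal at $a=\sign(u_b)$ has size about $\sqrt L$, so a much smaller perturbation cannot remove it. A single such coordinate is lost in the noise. However, the locations of all $N$ of them are determined by only $n$ bits, and searching over these bits reveals them.
\end{enumerate}
Since $L=\Theta(\log d)$, this gives
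$$
\boxed{\ \text{(radius of the best classifier)}\ \ge\ \Omega(\sqrt{\log d})\cdot\text{(radius of the best efficient classifier)}\ }
$$

\begin{remark}
It was asked in \cite{nakkiran} whether a simple classifier can always be made robust by pre-processing its input. On this task no efficient pre-processing works, even though both classes are Gaussian. As in \cite{nakkiran}, all coordinates have the same marginal distribution.
\end{remark}

{\bf Construction 2.}
Following Tsipras et al.\ \cite{tsipras}, we append one feature that is noisy but too large to perturb. Under attack, it is the only feature that an efficient classifier can use to recognize class $1$. Relying on it causes false alarms on clean inputs of class $0$, and this produces the tradeoff. A complex classifier can ignore the feature.

\section{Formal Constructions}
This section gives the definitions and theorems. All proofs are in the Appendix.

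Labels are uniform in $\{0,1\}$ and classifiers are Borel functions. For perturbations $\Delta\in\R^d$ we use the normalized norms $\|\Delta\|_p=(\frac1d\sum_i|\Delta_i|^p)^{1/p}$ and $\|\Delta\|_\infty=\max_i|\Delta_i|$. Normalization does not affect ratios of radii. We write $|\cdot|_2$ and $|\cdot|_\infty$ for the usual unnormalized norms, and $\Phi$ for the standard normal distribution function.

\begin{definition}[Losses]
For a distribution over pairs $(x,y)$ and a classifier $f:\R^d\to\{0,1\}$, let
\begin{align*}
\Std(f)&=\Pr[f(x)\ne y],\\
\Adv_{p,\eps}(f)&=\Pr[\exists\Delta:\ \|\Delta\|_p\le\eps,\ f(x+\Delta)\ne y],\\
\Noisy_{p,\eps}(f)&=\Pr[f(x+\Delta)\ne y],\quad\text{with $\Delta$ uniform in }\{\|\Delta\|_p\le\eps\}.
\end{align*}
\end{definition}

\begin{definition}[Size]
A classifier has \emph{size} at most $t$ if it is computed by a Boolean circuit with at most $t$ gates and inputs, where each input is an arbitrary Borel $\{0,1\}$-valued function of one coordinate of $x$.
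\end{definition}

The inputs may, for instance, be binary digits of the coordinates. Thus polynomial size covers neural networks of any depth with polynomially many units and bits of precision.

\begin{assumption}[Sparse LPN]
\label{ass}
There are an even constant $K\ge12$, a constant $\beta\in(0,1)$, and functions $t(n)=n^{\omega(1)}$ and $\gamma(n)=o(1)$ with the following property. Let $T_1,\dots,T_m$ be $m=n^5$ independent uniform $K$-subsets of $\{0,1,\dots,n\}$. With probability $1-o(1)$ over these sets, no circuit of size $t(n)$ distinguishes
$$
\Big(\eta_j\prod_{i\in T_j}s_i\Big)_{j\in[m]}
$$
from a uniform string in $\{\pm1\}^m$ with advantage more than $\gamma(n)$. Here the $s_i$ are independent uniform signs, and the $\eta_j$ are independent signs with mean $\beta$.
\end{assumption}

Assumptions of this kind go back to Feige \cite{feige}. The circuit here may depend on the sets, as in the fixed-matrix conjectures of Alekhnovich \cite{alekhnovich} and Applebaum et al.\ \cite{adinz}. Known polynomial-time attacks need about $n^{K/2}$ samples, and the conjecture of \cite{adinz} gives $t(n)=\exp(n^{\Omega(1)})$.

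From now on $K,\beta,t$ are as in Assumption~\ref{ass}, and implicit constants may depend on $K$ and $\beta$. Call a classifier \emph{efficient} if its size is at most $t(n)/4$. Our tasks have dimension polynomial in $n$, so every classifier of size polynomial in the dimension is efficient for large $n$.

\subsection{Construction 1}
Let $L_{\max}$ be the largest integer $L$ with $(64/\beta^4)^L\le\sqrt n$.

\begin{definition}[Construction 1]
Let $K^2\le L\le L_{\max}$, $N=n^3$, $\sigma=n/2$ and $d=N2^L$. Let $\cI=(I_1,\dots,I_N)$ consist of independent uniform $L$-tuples of distinct elements of $[n]$. Given $\cI$, the distribution $\cD_1$ draws $y\in\{0,1\}$ uniformly, $g\sim\cN(0,\mathrm{Id}_n)$ and $\xi\sim\cN(0,\mathrm{Id}_d)$ independently, and sets
$$
x_{b,a}=\sigma\xi_{b,a}+y\Big(\frac1L+\frac1{\sqrt L}\sum_{\ell=1}^L a_\ell\, g_{I_b(\ell)}\Big),\qquad b\in[N],\ a\in\{\pm1\}^L .
$$
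\end{definition}

The two classes are $\cN(0,\sigma^2\mathrm{Id})$ and $\cN(\frac1L\one,\ \sigma^2\mathrm{Id}+AA^\top)$, where $A$ is a fixed $d\times n$ matrix with rows of unit length. Also $n^3\le d\le n^4$, so $L_{\max}=\Theta(\log d)$.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass}, there is a constant $\eps=\eps(K,\beta)$ for which the following holds. Either let $p=\infty$ and $L=L_{\max}$, or fix $p\in[K^2,\infty)$ and let $L=\lfloor p\rfloor$. With probability $1-o(1)$ over $\cI$, on the distribution $\cD_1$:
\begin{enumerate}
\item Some linear classifier $f$ has $\Std(f)\le e^{-\Omega(n)}$ and $\Noisy_{p,\eps}(f)\le e^{-\Omega(n)}$.
\item Every efficient classifier $f$ has $\Adv_{p,\eps}(f)\ge\frac12-o(1)$.
\item Some classifier $f^*$ has $\Adv_{p,\sqrt L/10}(f^*)\le e^{-\Omega(n)}$.
\end{enumerate}
The ratio of the radii in (3) and (2) is $\Omega(\sqrt{\log d})$ for $p=\infty$, and $\Omega(\sqrt p)$ for fixed $p$.
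\end{theorem}

\begin{theorem}[$\ell_1$ Perturbations]
\label{thm:l1}
Let $L=L_{\max}$. Under Assumption~\ref{ass}, there is $\eps_1=O(\sqrt{\log\log d/\log d})$ such that, with probability $1-o(1)$ over $\cI$, on the distribution $\cD_1$:
\begin{enumerate}
\item Every efficient classifier $f$ has $\Adv_{1,\eps_1}(f)\ge\frac12-o(1)$.
\item Some classifier $f^*$ has $\Adv_{1,1/10}(f^*)\le e^{-\Omega(n)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
For constant-depth AND/OR circuits of polynomial size, the lower bounds hold unconditionally. Indeed, the expected number of collections of $j$ of the sets $T_1,\dots,T_m$ that cover every index an even number of times is at most $(2m)^j(jK/n)^{jK/2}$. The sum over $1\le j\le n^{0.1}$ is $o(1)$. So with high probability the noisy parities are $n^{0.1}$-wise independent, and such distributions fool these circuits \cite{braverman}. Our reduction only computes parities of $O(\log n)$ bits, and therefore preserves constant depth and polynomial size.
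\end{remark}

The next theorem uses no assumption. It shows that the ratios in Theorem~\ref{thm:main} are optimal.

\begin{theorem}[Matching Upper Bound]
\label{thm:upper}
There is a universal constant $c>0$ such that the following holds. Let the classes be any two nondegenerate Gaussians in $\R^d$, let $2\le p\le\infty$, and let $\rho,\delta>0$. If some classifier has $\Adv_{p,\rho}\le\delta$, then some polynomial $q$ of degree at most two satisfies
$$
\Adv_{p,\eps}(\one\{q>0\})\le3\delta^{1/4}\qquad\text{for}\qquad \eps=\frac{c\rho}{\sqrt{\min\{p,\ \ln 2d\}}}.
$$
\end{theorem}

When the parameters of the Gaussians and $\eps$ have polynomial bit length, this classifier can be given polynomial size. Round the input to a bounded grid, at the cost of a factor two in the radius and a negligible additional loss. On the grid, a threshold function has integer coefficients of polynomial bit length.

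\subsection{Construction 2}
\begin{definition}[Construction 2]
Fix $\tau>0$ and let $L=L_{\max}$. The distribution $\cD_2$ draws $(x,y)\sim\cD_1$ and appends the coordinate $x_0=n(\xi_0+(2y-1)\tau)$, where $\xi_0\sim\cN(0,1)$ is independent.
\end{definition}

Both classes are again Gaussian. Define
$$
\psi(\alpha)=\tfrac12\Big(\alpha+\Phi\big(\Phi^{-1}(1-\alpha)-2\tau\big)\Big),\qquad\alpha^*=\Phi(-\tau).
$$
The function $\psi$ decreases from $\psi(0)=\frac12$ to $\psi(\alpha^*)=\alpha^*$, which is its minimum on $[0,1]$.

\begin{theorem}[Exact Tradeoff]
\label{thm:tradeoff}
Let $\eps$ be as in Theorem~\ref{thm:main}. Under Assumption~\ref{ass}, with probability $1-o(1)$ over $\cI$, on the distribution $\cD_2$:
\begin{enumerate}
\item For every fixed $\alpha\in[0,\alpha^*]$, some polynomial-size classifier $f$ has
$$\Std(f)\le\alpha/2+o(1)\qquad\text{and}\qquad\Adv_{\infty,\eps}(f)\le\psi(\alpha)+o(1).$$
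\item Every efficient classifier $f$ has
$$\Adv_{\infty,\eps}(f)\ge\psi\big(\min\{2\,\Std(f),\ \alpha^*\}\big)-o(1).$$
\item Some classifier $f^*$ has $\Std(f^*)\le\Adv_{\infty,\sqrt L/10}(f^*)\le e^{-\Omega(n)}$.
\end{enumerate}
\end{theorem}

\appendix
\section{Proofs}
Throughout, $n$ is large, and we write
$$
u_b=L^{-1/2}(g_{I_b(1)},\dots,g_{I_b(L)}),\qquad \cS=\{S\subseteq[L]:|S|\ge K^2\},\qquad \chi_S(a)=\prod_{\ell\in S}a_\ell .
$$
For $s\in\{\pm1\}^n$, let $s_{I_b}=(s_{I_b(1)},\dots,s_{I_b(L)})$. Note that $L\ge K^2\ge144$ and that $\cS$ is nonempty. We begin with the functions that the adversary will subtract.

\begin{lemma}
\label{lem:riesz}
There is a constant $C=C(K)$, independent of $L$, such that for every $u\in\R^L$ there are functions $h_u,h'_u:\{\pm1\}^L\to\R$ with
$$
\max_a|h_u(a)|\le C|u|_2,\qquad \E_a|h'_u(a)|\le C|u|_\infty ,
$$
each of which has the form
\begin{equation}
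\label{eq:form}
\langle a,u\rangle+\sum_{S\in\cS}c_S\,\chi_S(\sign u)\,\chi_S(a).
\end{equation}
The coefficients $c_S$ depend only on $|u_1|,\dots,|u_L|$ and satisfy $|c_S|\le C|u|_2$.
\end{lemma}

\begin{proof}
For $u=0$ take both functions to be zero. Otherwise fix distinct $\theta_0,\dots,\theta_{K^2}\in(0,1]$. Vandermonde matrices are invertible, so there are reals $\lambda_j$ with $\sum_j\lambda_j\theta_j^k=\one\{k=1\}$ for $0\le k\le K^2$. With $\mathrm i=\sqrt{-1}$, put
$$
h_u(a)=|u|_2\sum_j\lambda_j\operatorname{Im}\prod_{\ell=1}^L\Big(1+\mathrm i\,\theta_j\frac{a_\ell u_\ell}{|u|_2}\Big),\qquad
h'_u(a)=|u|_\infty\sum_j\lambda_j\prod_{\ell=1}^L\Big(1+\theta_j\frac{a_\ell u_\ell}{|u|_\infty}\Big).
$$
When the products are expanded, every term of degree $k$ carries the factor $\sum_j\lambda_j\theta_j^k$. This gives the form \eqref{eq:form}. Each product in $h_u$ has modulus at most $\prod_\ell(1+u_\ell^2/|u|_2^2)^{1/2}\le\sqrt e$. Each product in $h'_u$ is nonnegative and has mean $1$ over $a$. So both norm bounds hold with $C=\sqrt e\sum_j|\lambda_j|$. Finally, a Fourier coefficient of a function is bounded by the mean of its absolute value.
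\end{proof}

Next we pass from parities of length $K$ to parities of all the lengths in \eqref{eq:form}. Given $\cI$ and a sequence $\mathbf S=(S_1,\dots,S_N)\in\cS^N$, consider the string
\begin{equation}
\label{eq:Y}
Y_b=\eta'_b\,\chi_{S_b}(s_{I_b}),\qquad b\in[N],
\end{equation}
where $s\in\{\pm1\}^n$ is uniform and the $\eta'_b$ are independent signs with mean $\beta^L$. Let $\operatorname{adv}(\cI,\mathbf S)$ be the largest advantage of a circuit of size $t(n)/2$ in distinguishing $Y$ from uniform.

\begin{lemma}
\label{lem:lengths}
Under Assumption~\ref{ass}, $\E\operatorname{adv}(\cI,\mathbf S)=o(1)$ for independent uniform $\cI$ and $\mathbf S$.
\end{lemma}

\begin{proof}
Take the sets and labels of Assumption~\ref{ass}. Since $K$ is even, multiplying every $s_i$ by $s_0$ changes no label, so we may take $s_0=1$. Sort the sets into two pools according to whether they contain $0$, and delete the index $0$. Given their sizes, the pools consist of independent uniform $K$-subsets and $(K-1)$-subsets of $[n]$, respectively. With probability $1-o(1)$ each pool has at least $n^4$ members. For the analysis, extend each pool to an infinite sequence with further independent uniform sets.

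Every $k\ge K^2$ is a sum of terms equal to $K$ or $K-1$. Indeed, $k=\lceil k/K\rceil K-r$ with $0\le r<K\le\lceil k/K\rceil$. For each $b$ in turn, draw $S_b\in\cS$ uniformly and take unused sets from the pools whose sizes sum to $|S_b|$. If they are not pairwise disjoint, discard them and try again with the same $S_b$. The union finally obtained is a uniform subset of $[n]$ of size $|S_b|$. Place it in random order in the positions $S_b$ of $I_b$, and fill the other positions with distinct random indices outside it. The resulting $\cI$ and $\mathbf S$ are independent and uniform.

An attempt uses at most $L$ sets and succeeds with probability at least $1-L^2/n\ge1/2$. The expected number of sets used is thus at most $2LN=o(n^4)$. So with probability $1-o(1)$, only original sets are used, and the original sets have the property in Assumption~\ref{ass}. Condition on such an outcome.

If block $b$ was formed from $j\le L$ sets, multiply their $j$ labels and one independent sign of mean $\beta^{L-j}$. Different blocks use different labels. Hence noisy parities are mapped to the distribution \eqref{eq:Y}, and uniform labels are mapped to a uniform string. This costs $O(NL)\le t(n)/2$ gates, and the extra signs can be fixed by averaging. Therefore $\operatorname{adv}(\cI,\mathbf S)\le\gamma(n)$.
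\end{proof}

Let $w_i$ be the number of blocks containing the index $i$, divided by $NL$, so that $\sum_iw_i=1$. By Chernoff's bound, Lemma~\ref{lem:lengths} and Markov's inequality, with probability $1-o(1)$ the family $\cI$ satisfies
\begin{equation}
\label{eq:good}
\frac1{2n}\le w_i\le\frac2n\quad\text{for all }i,\qquad\text{and}\qquad\E_{\mathbf S}\operatorname{adv}(\cI,\mathbf S)=o(1).
\end{equation}
Fix such a family from now on. The next lemma is the main step.

\begin{lemma}
\label{lem:hide}
Let $x$ be drawn from class $1$ of $\cD_1$, and set
$$
\tilde x_{b,a}=x_{b,a}-\tfrac1L-h_{u_b}(a).
$$
Uniformly over efficient classifiers $f$,
$$
\big|\Pr[f(\tilde x)=1]-\Pr[f(\sigma\xi)=1]\big|=o(1).
$$
The same holds with $h'$ in place of $h$.
\end{lemma}

\begin{proof}
With probability $1-o(1)$, all $|g_i|\le2\sqrt{\ln n}$. Condition on such magnitudes. Then $|u_b|_2\le2\sqrt{\ln n}$ for all $b$, and $s=\sign(g)$ is still uniform. View each $\chi_S$ as a vector in $\R^{2^L}$, of length $2^{L/2}$. By \eqref{eq:form}, block $b$ of $\tilde x$ equals $\sigma(\xi_b+v_b)$, where
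$$
v_b=-\frac1\sigma\sum_{S\in\cS}c_{b,S}\,\chi_S(s_{I_b})\,\chi_S
$$
and the $c_{b,S}$ are fixed numbers with $|c_{b,S}|\le2C\sqrt{\ln n}$.

The vector $v_b$ involves many overlapping parities. We will simulate it from just one. Draw $\mathbf S$ uniformly. Given $Y\in\{\pm1\}^N$, define
$$
W_b=-\frac{|\cS|}{\sigma\beta^L}\,c_{b,S_b}\,Y_b\,\chi_{S_b},\qquad z_b=\sigma(\xi_b+W_b).
$$
If $Y$ is drawn as in \eqref{eq:Y}, then given $s$ the vectors $W_b$ are independent with means $v_b$. If $Y$ is uniform, they are independent with mean $0$. In both cases $|W_b|_2\le r$, where $r=2C\sqrt{\ln n}\cdot2^{3L/2}/(\sigma\beta^L)$. Since $L\le L_{\max}$,
\begin{equation}
\label{eq:r}
Nr^4=O\Big(\frac{(64/\beta^4)^L\ln^2n}{n}\Big)=O\Big(\frac{\ln^2 n}{\sqrt n}\Big).
\end{equation}

We claim that, under Gaussian noise, so small a shift is close to its mean. Let $W$ be any random vector with $|W|_2\le r\le1/2$, and let $G$ be an independent standard Gaussian vector. Let $U,U'$ be independent copies of $W-\E W$. The density of $G+U$ relative to that of $G$, at a point $v$, is $\E e^{\langle U,v\rangle-|U|_2^2/2}$. Its second moment under the law of $G$ is $\E e^{\langle U,U'\rangle}$. Bounding relative entropy by the chi-squared divergence gives
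$$
\KL(G+W\,\|\,G+\E W)\le\E e^{\langle U,U'\rangle}-1\le\E\langle U,U'\rangle^2\le16r^4 .
$$
Here we used $\E\langle U,U'\rangle=0$, $|\langle U,U'\rangle|\le4r^2\le1$, and $e^\theta\le1+\theta+\theta^2$ for $|\theta|\le1$.

Apply this to every block, conditionally on $s$, and sum. By \eqref{eq:r} and Pinsker's inequality, the law of $z$ is within total variation distance $o(1)$ of the law of $\tilde x$ when $Y$ follows \eqref{eq:Y}, and of the law of $\sigma\xi$ when $Y$ is uniform.

Finally, fix $\mathbf S$ and $\xi$. Each coordinate of $z$ is then a function of one bit $Y_b$. So each input of the circuit for $f$ becomes a constant or a literal, and $Y\mapsto f(z)$ has a circuit of size at most $t(n)/2$. Its advantage is at most $\operatorname{adv}(\cI,\mathbf S)$. Averaging over $\mathbf S$ and $\xi$ and using \eqref{eq:good} proves the lemma.
\end{proof}

We record two consequences of \eqref{eq:good}. The function $\sum_iw_i|g_i|$ has mean $\sqrt{2/\pi}>0.79$ and Lipschitz constant $|w|_2\le\sqrt{2/n}$. By Gaussian concentration,
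\begin{equation}
\label{eq:signal}
\sum_iw_i|g_i|\ge\frac34\qquad\text{with probability }1-e^{-\Omega(n)}.
\end{equation}
Also, each block meets at most a $2L^2/n$ fraction of the blocks, and disjoint blocks have independent $u_b$. So for every function $F$ with $\E F(u_1)^2<\infty$,
\begin{equation}
\label{eq:var}
\operatorname{Var}\Big(\frac1N\sum_bF(u_b)\Big)\le\frac{2L^2}n\,\E F(u_1)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Property (1).} Let $f(x)=\one\{\frac1d\sum_{b,a}x_{b,a}>\frac1{2L}\}$. The signal $\langle a,u_b\rangle$ averages to zero over $a$. So the average of the coordinates is $y/L$ plus a centered Gaussian of variance $\sigma^2/d=2^{-L}/(4n)$. This Gaussian is less than $1/(4L)$ in absolute value, except with probability $2e^{-n}$.

Now let $\Delta$ be uniform in the ball of radius $\eps$. Given the magnitudes of its coordinates, their signs are independent and uniform. Also $|\Delta|_2^2\le d\eps^2$, because $p\ge2$. By Hoeffding's inequality, the average of $\Delta$ is less than $1/(4L)$ in absolute value, except with probability $2\exp(-d/(32L^2\eps^2))\le e^{-\Omega(n)}$. Both bounds follow.

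\medskip
\emph{Property (2).} Let $\tilde x$ be as in Lemma~\ref{lem:hide}. Every coordinate of $\tilde x-x$ in block $b$ has absolute value at most $1/L+C|u_b|_2$. Moreover $L|u_b|_2^2$ is chi-squared with $L$ degrees of freedom.

Suppose $p=\infty$. Then $\Pr[|u_b|_2^2>M]\le2^{L/2}e^{-LM/4}$. Since $L=\Theta(\ln n)$, this is at most $n^{-4}$ for a large constant $M=M(\beta)$. A union bound over the $n^3$ blocks gives $\|\tilde x-x\|_\infty\le1+C\sqrt M$ with probability $1-o(1)$.

Suppose $p$ is fixed, and let $k=\lceil p/2\rceil$. Then
$$
\E|u_b|_2^{2k}=L^{-k}\,L(L+2)\cdots(L+2k-2)\le(1+p/L)^k\le3^k ,
$$
so $\E|u_b|_2^p\le3^{p/2}$. By \eqref{eq:var} and Chebyshev's inequality, $\frac1N\sum_b|u_b|_2^p\le2^p$ with probability $1-o(1)$. In that event $\|\tilde x-x\|_p\le1+2C$.

Take $\eps=1+C\max\{2,\sqrt M\}$. Leave class $0$ unperturbed, and move class $1$ to $\tilde x$ whenever this is within the radius. By Lemma~\ref{lem:hide},
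\begin{equation}
\label{eq:half}
\Adv_{p,\eps}(f)\ge\tfrac12\Pr[f(\sigma\xi)=1]+\tfrac12\Pr[f(\tilde x)=0]-o(1)\ge\tfrac12-o(1).
\end{equation}

\medskip
\emph{Property (3).} For $s\in\{\pm1\}^n$ define
$$
V_s(x)=\frac1N\sum_{b}x_{b,\,s_{I_b}},\qquad\text{and let}\qquad f^*(x)=\one\big\{\max_sV_s(x)>0.4\sqrt L\big\}.
$$
Each $V_s(\sigma\xi)$ is a centered Gaussian of variance $\sigma^2/N=1/(4n)$. By a union bound,
\begin{equation}
\label{eq:noise}
\max_s|V_s(\sigma\xi)|\le1\qquad\text{except with probability }2^{n+1}e^{-2n}.
\end{equation}
The functional $V_s$ averages a $2^{-L}$ fraction of the coordinates, and $L\le p$. So by H\"older's inequality, $|V_s(\Delta)|\le2^{L/p}\|\Delta\|_p\le2\|\Delta\|_p$ for every $\Delta$.

Suppose that \eqref{eq:signal} and \eqref{eq:noise} hold and that $\|\Delta\|_p\le\sqrt L/10$. Recall that $\sqrt L\ge12$. In class $0$, every $s$ has
$$V_s(x+\Delta)\le1+0.2\sqrt L<0.3\sqrt L .$$
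In class $1$, the choice $s=\sign(g)$ has
$$V_s(x+\Delta)\ge\sqrt L\sum_iw_i|g_i|-1-0.2\sqrt L>0.45\sqrt L .$$
So $f^*(x+\Delta)=y$ in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
\emph{Property (1).} Use $h'$ in Lemma~\ref{lem:hide}. Then
$$
\|\tilde x-x\|_1\le\frac1L+\frac CN\sum_b|u_b|_\infty .
$$
We have $\E|u_b|_\infty\le\sqrt{2\ln(2L)/L}$ and $\E|u_b|_\infty^2\le1$. By \eqref{eq:var}, the average of the $|u_b|_\infty$ exceeds its mean by $1/\sqrt L$ with probability at most $2L^3/n$. Hence $\|\tilde x-x\|_1=O(\sqrt{\log L/L})$ with probability $1-o(1)$, and we conclude as in \eqref{eq:half}.

\medskip
\emph{Property (2).} With $\sign(0)=0$, define
$$
V'_s(x)=\frac1d\sum_{b,a}x_{b,a}\sign\langle a,s_{I_b}\rangle,\qquad f^*(x)=\one\{\max_sV'_s(x)>0.2\}.
$$
Then $|V'_s(\Delta)|\le\|\Delta\|_1$ and $V'_s(\one)=0$. The variance of $V'_s(\sigma\xi)$ is at most $2^{-L}/(4n)$. So, as in \eqref{eq:noise}, $\max_s|V'_s(\sigma\xi)|\le2^{-L/2}$ except with probability $e^{-\Omega(n)}$.

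By symmetry, $\E_a[a_\ell\sign\langle a,s_{I_b}\rangle]=s_{I_b(\ell)}\,\E_a|a_1+\dots+a_L|/L$. By Khintchine's inequality, $\E_a|a_1+\dots+a_L|\ge\sqrt{L/3}$. For $s=\sign(g)$, on the event \eqref{eq:signal}, this gives
$$
V'_s(Ag)\ge\frac1{\sqrt3}\sum_iw_i|g_i|>0.43 .
$$
After a perturbation of norm at most $1/10$, the maximum in $f^*$ is therefore below $0.11$ in class $0$ and above $0.32$ in class $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $P_0,P_1$ be the two Gaussians. We may assume $3\delta^{1/4}<1$, and define $B>0$ by $e^{-B}=3\delta^{1/4}$. For a random vector $\Delta$, put
$$
[\Delta]=\big\|\big((\E\Delta_i^2)^{1/2}\big)_{i\in[d]}\big\|_p .
$$
This satisfies the triangle inequality. Since $p\ge2$, its square is a convex function of the law of $\Delta$, and $\|\Delta\|_p\le\eps$ almost surely implies $[\Delta]\le\eps$.

If $\Delta$ is Gaussian, with any mean, then
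\begin{equation}
\label{eq:gauss}
\E\|\Delta\|_p\le\Gamma\,[\Delta],\qquad\Gamma=C_0\sqrt{\min\{p,\ln2d\}},
\end{equation}
for a universal constant $C_0$. To see this, write $\Delta_i=(\E\Delta_i^2)^{1/2}G_i$, where $G_i$ is Gaussian with second moment at most $1$. Then use either $(\E|G_i|^p)^{1/p}=O(\sqrt p)$ or $\E\max_i|G_i|=O(\sqrt{\ln2d})$. Set $\eps=\rho/(2\Gamma)$.

For $y\in\{0,1\}$, let $M_y$ be the set of all pairs $(\E W,\E WW^\top)$ with $W=Z+\Delta$, where $(Z,\Delta)$ is a square-integrable random pair satisfying
$$
\KL(Z\,\|\,P_y)\le B,\qquad[\Delta]\le\eps .
$$
Both conditions are preserved by mixtures, so $M_y$ is convex. Replacing $(Z,\Delta)$ by a Gaussian pair with the same first two moments does not increase $\KL(Z\|P_y)$, because Gaussians maximize entropy for given moments. The admissible Gaussian parameters form a closed bounded set, so $M_y$ is compact.

Suppose that $M_0$ and $M_1$ intersect. Then there are admissible Gaussian pairs $(Z_0,\Delta_0)$ and $(Z_1,\Delta_1)$ whose sums have the same law. Couple them so that the sums are equal, and so that the pairs are independent given the sum. The result is jointly Gaussian, and $Z_0-Z_1=\Delta_1-\Delta_0$. By \eqref{eq:gauss}, $\E\|Z_0-Z_1\|_p\le2\Gamma\eps=\rho$. So with probability at least $1/2$, the midpoint of $Z_0$ and $Z_1$ is within distance $\rho$ of both.

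Let $E_y$ be the set of points within distance $\rho$ of a point that the given classifier labels $1-y$. Then $P_y(E_y)\le2\delta$. Considering the label of the midpoint shows that $\Pr[Z_y\in E_y]\ge1/4$ for some $y$. The data processing inequality now gives
$$
B\ge\KL(Z_y\|P_y)\ge\tfrac14\ln\tfrac1{2\delta}-\ln2 .
$$
This says that $3\delta^{1/4}\le2(2\delta)^{1/4}$, which is false.

So $M_0$ and $M_1$ are disjoint, and a hyperplane strictly separates them. That is, some polynomial $q$ of degree at most two has $\E q(W)<0$ throughout $M_0$ and $\E q(W)>0$ throughout $M_1$. Let
$$
F=\Big\{x:\max_{\|\Delta\|_p\le\eps}q(x+\Delta)\ge0\Big\}.
$$
Suppose $P_0(F)\ge e^{-B}$. Let $Z$ be drawn from $P_0$ conditioned on $F$, and let $\Delta$ be a measurably chosen maximizer. Then $(Z,\Delta)$ is admissible for $M_0$ and $\E q(Z+\Delta)\ge0$, a contradiction. Hence the adversarial error on class $0$ is less than $e^{-B}$. The same argument with $-q$ handles class $1$.
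\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
\emph{Property (1).} We first give a polynomial-size test that accepts clean inputs of class $1$ and robustly rejects class $0$. Let $\hat s=\sign(A^\top x)\in\{\pm1\}^n$, with ties broken arbitrarily, and let
$$f_0(x)=\one\{V_{\hat s}(x)>0.4\sqrt L\}.$$
Then $f_0\le f^*$ pointwise, for the classifier $f^*$ of Theorem~\ref{thm:main}. Since $\eps\le\sqrt L/10$ for large $n$, the test $f_0$ vanishes on the whole $\eps$-ball around a sample of class $0$, with probability $1-o(1)$.

Now let $x$ be a clean sample of class $1$. We have $A^\top\one=0$, and $A^\top A$ is diagonal with entries $D_i=2^LNw_i\ge2^Ln^2/2$. So $(A^\top x)_i/D_i=g_i+\zeta_i$, where $\zeta_i$ is a centered Gaussian of variance $\sigma^2/D_i\le2^{-L}$. It follows that $\hat s_ig_i\ge|g_i|-2|\zeta_i|$. By Markov's inequality, $\sum_iw_i|\zeta_i|=o(1)$ with probability $1-o(1)$. Together with \eqref{eq:signal} and \eqref{eq:noise}, this gives $V_{\hat s}(x)\ge(3/4-o(1))\sqrt L$, so $f_0(x)=1$. These estimates are unaffected by computing with polynomially many bits of precision.

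Define
$$
f(x_0,x)=f_0(x)\ \vee\ \one\{x_0/n>\Phi^{-1}(1-\alpha)-\tau\},
$$
omitting the second term when $\alpha=0$. A perturbation changes $x_0/n$ by $o(1)$. So on class $0$, both the standard and the adversarial error are $\alpha+o(1)$. On class $1$, the standard error is $o(1)$, and the adversarial error is at most $\Phi(\Phi^{-1}(1-\alpha)-2\tau)+o(1)$. Averaging over the two classes gives the claim.

\medskip
\emph{Property (2).} Let $f$ be efficient, and let $\alpha\le2\,\Std(f)$ be its standard error on class $0$. Move a sample $(x_0,x)$ of class $1$ to $(x_0,\tilde x)$, which is within the radius with probability $1-o(1)$. For each value of $x_0$, the classifier $f(x_0,\cdot)$ is efficient. So by Lemma~\ref{lem:hide}, the adversarial error on class $1$ is at least
$$\Pr[f(x_0,\sigma\xi)=0\mid y=1]-o(1).$$
The map $x_0/n\mapsto f(x_0,\sigma\xi)$ is a randomized test of $\cN(-\tau,1)$ against $\cN(\tau,1)$ with false positive rate $\alpha$. By the Neyman--Pearson lemma, its false negative rate is at least $\Phi(\Phi^{-1}(1-\alpha)-2\tau)$. Hence $\Adv_{\infty,\eps}(f)\ge\psi(\alpha)-o(1)$. The claim follows because $\psi$ decreases on $[0,\alpha^*]$ and attains its minimum at $\alpha^*$.

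\medskip
\emph{Property (3).} Use the classifier $f^*$ of Theorem~\ref{thm:main}, ignoring $x_0$.
\end{proof}

\end{document}
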